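\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{microtype}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Problem Statement}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\bes}{\mathcal{I}}
\newcommand{\expec}{\mathrm{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{The Exact Sampling Behaviour of Event-Triggered\\ Noisy Integrators with Normal Feedback Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
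How often a noisy event-triggered control (ETC) loop samples, and whether it outperforms periodic sampling, is hard to determine when the input is held between events, because interevent times then depend on the state. We answer both questions exactly for $n\geq2$ integrators with isotropic noise, a stabilizing feedback gain that is a normal matrix, and a common, continuously monitored Euclidean Lebesgue (send-on-delta) trigger. Consensus on any undirected graph is included. For every threshold, we obtain the stationary sampling behaviour and a closed formula for the average interevent time. We then show that the steady state of the periodically sampled loop is an explicit mixture of the steady states of the event-triggered loops. Hence, for any nonnegative, locally bounded running cost and any positive price per sample, every stabilizing period with finite cost is strictly outperformed by some threshold. For quadratic costs, ETC is strictly better at the same average rate. Finally, the average interevent time tends to the stability limit of periodic sampling as the threshold grows. It need not be monotone, and it exceeds this limit by at most a sharp universal factor of about $1.218$.
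\end{abstract}

\section{Introduction}
Event-Triggered Control (ETC) is meant to save communication. To decide if a given design does so, one has to know: a) how often the loop samples in the long run, and b) how it compares with a periodic implementation. Both questions are difficult even for the simplest triggering rule, \emph{Lebesgue sampling}, which transmits whenever the state has moved a distance $\epsilon$ from the last transmitted value.

One line of work is analytic. For noise-free planar systems, \cite{postoyan,rajan} describe the asymptotics of interevent times. For noisy systems, \AA str\"om and Bernhardsson \cite{astrom} showed that Lebesgue sampling of a scalar integrator attains one third of the variance of periodic sampling at the same rate. In dimension $n$ the ratio is $n/(n+2)$ for the Euclidean norm, while triggers based on the $\infty$-norm lose to periodic sampling for large $n$ (see \cite{meng,andren,meister_norms,meister}). These stochastic results use impulsive or model-based inputs. The sampling error then restarts in the same way after every event, so interevent times are independent. Deadbeat control yields a similar simplification \cite{demirel}. Other works construct special triggering policies in order to guarantee an improvement on periodic control \cite{antunes,nishida}.

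The standard implementation, however, holds the input constant between events. The held input then drives the error, and the time to the next event depends on the last measurement. This case has been approached through \emph{abstractions}. Gleizer and Mazo \cite{gleizer} compute average interevent times of noise-free periodic ETC (PETC). Delimpaltadakis, Laurenti and Mazo \cite{dlm21,dlm22} define the \emph{sampling behaviour} of a stochastic linear PETC system as the law of its sequence of measurements and interevent times. They bound discounted and finite-horizon rewards over it with interval Markov chains. Their method applies to general linear plants, but: a) it partitions the state space, which limits the dimension, b) it yields numerical bounds for one design at a time, and c) its absorbing state makes bounds on long-run averages trivial.

Here, we show that the long-run sampling behaviour can be found exactly for a class of such loops in arbitrary dimension. The loop is $d\zeta=-L\zeta(t_i)dt+dW$ in $\real^n$, $n\geq 2$, with a continuously monitored Euclidean trigger. The gain $L\neq0$ is any normal matrix whose nonzero eigenvalues have positive real part. This includes consensus on undirected and circulant graphs, a main application of ETC \cite{nowzari}. All results are expressed through the matrix $C=LL^\top(L+L^\top)^+$, which equals $L/2$ when $L$ is symmetric.

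Our contributions for this class are the following.
\begin{enumerate}
\item We determine the stationary sampling behaviour (Theorem \ref{thm_exact}). In particular, from every initial state, the average interevent time is almost surely
\begin{equation}\label{headline}
\epsilon\,\frac{\int_{|y|\leq\epsilon}e^{y^\top Cy/2}\,dy}{\int_{|y|=\epsilon}e^{y^\top Cy/2}\,dS(y)}.
\end{equation}
\item The periodic steady state is a mixture, over thresholds, of the event-triggered ones (Theorem \ref{thm_mix}). Thus, if samples have a positive price, some threshold beats any given stabilizing period of finite cost, whatever the nonnegative, locally bounded running cost is. For integrators with invertible gain, such a mixture exists only if the gain is normal (Proposition \ref{prop_converse}).
\item Every stabilizing period is the average interevent time of exactly one threshold. That threshold has strictly smaller cost, simultaneously for all nonzero positive semidefinite quadratic costs and their integer powers (Theorem \ref{thm_rate}).
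\item As $\epsilon\to\infty$, the interevent times concentrate at the supremum $h^\star$ of the stabilizing periods. We characterize when their average can exceed $h^\star$, and find the largest possible excess in each dimension (Theorem \ref{thm_limit}).
\end{enumerate}
To our knowledge, this is the first exact solution of a multidimensional stochastic Lebesgue-sampled loop with held input and state-dependent interevent times. It does not cover general plant matrices or the $\infty$-norm used in \cite{dlm21}. For invertible $L$, we do show that it is the limit of nearby PETC systems with a Euclidean trigger (Proposition \ref{prop_petc}).

Several ingredients are borrowed. We start from the observation of \cite{dlm21} that, relative to the last measurement, the triggering region is fixed and only the mean of a Gaussian process moves. The exit law of a drifted Brownian motion from a ball is classical \cite{kent,gatto}. For symmetric $L$, the invariant law below has the form known for parallel Glauber dynamics \cite{peretto} and for discrete Langevin proposals with quadratic energy \cite{zhang}. The link between Bingham integrals and Gaussian quadratic forms is used in \cite{kume}.

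\section{Preliminaries}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $I$ for the identity matrix, $M^+$ for the pseudoinverse of $M$, and $(x)_j=x(x+1)\cdots(x+j-1)$. The Gaussian law with mean $m$ and possibly singular covariance $\Sigma$ is $\normal(m,\Sigma)$, and $\normal_\Sigma:=\normal(0,\Sigma)$. Surface measure is denoted by $dS$, and $\bes_0,\bes_1$ are the modified Bessel functions of the first kind.

\subsection{Stochastic Linear ETC Systems}
Consider the sample-and-hold system
\begin{equation}\label{snh}
d\zeta(t)=A\zeta(t)dt+BK\zeta(t_i)dt+B_w\,dW(t),\qquad t\in[t_i,t_{i+1}),
\end{equation}
where $\zeta(t)\in\real^n$, $W$ is a standard $n$-dimensional Wiener process and $t_0=0$. Under Lebesgue sampling with threshold $\epsilon>0$, the event times are
\begin{equation}\label{trig}
t_{i+1}=\inf\{t>t_i:\ |\zeta(t)-\zeta(t_i)|\geq\epsilon\}.
\end{equation}
We index thresholds by their \emph{level} $u:=\epsilon^2/2$.

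\begin{assumption}\label{assum}
The following hold:
\begin{enumerate}
\item $n\geq2$, $A=0$ and $B_w=I$.
\item $L:=-BK$ is nonzero and normal, i.e. $LL^\top=L^\top L$.
\item Every nonzero eigenvalue of $L$ has positive real part.
\end{enumerate}
\end{assumption}
The case $B_w=\sigma I$ reduces to this one by rescaling the state, which replaces $\epsilon$ by $\epsilon/\sigma$. Thus, large thresholds and small noise are the same regime. We exclude $n=1$ because the measurements then stay on the lattice $\zeta(0)+\epsilon\mathbb{Z}$, so the initial state is never forgotten.

Under Assumption \ref{assum}, $L$ and $L^\top$ are diagonal in a common orthonormal basis of $\mathbb{C}^n$. Let $\ran:=\mathrm{range}\,L=(\ker L)^\perp$, let $\Pi$ be the orthogonal projection onto $\ran$, and define
\begin{equation*}
C:=LL^\top(L+L^\top)^+ .
\end{equation*}
This matrix is symmetric positive semidefinite, has range $\ran$, and commutes with $L$. An eigenvalue $\mu\neq0$ of $L$ corresponds to the eigenvalue $|\mu|^2/(2\,\mathrm{Re}\,\mu)$ of $C$. We denote the eigenvalues of $C$ by $c_1\geq\dots\geq c_n\geq0$.

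\subsection{Drifted Brownian Motion in a Ball}
Let $\omega_u$ be the uniform probability measure on the sphere $|y|=\epsilon$. Expanding the exponential gives
\begin{equation*}
\int e^{\theta^\top y}\omega_u(dy)=F_u(|\theta|^2/2),\qquad F_u(a):=\sum_{j\geq0}\frac{(ua)^j}{j!\,(n/2)_j}.
\end{equation*}
Given $v\in\real^n$, let $\eta(t)=vt+W(t)$ and let $\tau$ be the first time that $|\eta(t)|=\epsilon$. Denote the occupation measure by $G^u_v(\cdot):=\expec\int_0^\tau\mathbf{1}\{\eta(t)\in\cdot\}dt$. Throughout, $a$ stands for $|v|^2/2$. The first part of the next lemma is known \cite{kent,gatto}.

\begin{lemma}\label{lem_ball}
The variables $\eta(\tau)$ and $\tau$ are independent, and for $s\geq0$
\begin{equation}\label{exit}
\pr(\eta(\tau)\in dy)=\frac{e^{v^\top y}}{F_u(a)}\,\omega_u(dy),\qquad
\expec(e^{-s\tau})=\frac{F_u(a)}{F_u(a+s)}.
\end{equation}
Moreover, $\expec(\tau)=F_u'(a)/F_u(a)$, and for all $\theta\in\real^n$
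\begin{equation}\label{occupation}
F_u(a)\int e^{\theta^\top y}G^u_v(dy)=\int_0^1F_u'\Big((1-s)a+s\tfrac{|v+\theta|^2}{2}\Big)ds.
\end{equation}
\end{lemma}
\begin{proof}
For $v=0$, rotation invariance shows that $\eta(\tau)$ is uniform and independent of $\tau$. Stopping the exponential martingale then gives $\expec(e^{-s\tau})=1/F_u(s)$. Adding the drift $v$ multiplies the law of the stopped path by $e^{v^\top\eta(\tau)}e^{-a\tau}$. This preserves independence and gives \eqref{exit}, hence also $\expec(\tau)$. With $a'=|v+\theta|^2/2$, Dynkin's formula for $e^{\theta^\top y}$ reads
\begin{equation*}
(a'-a)\int e^{\theta^\top y}G^u_v(dy)=\frac{F_u(a')}{F_u(a)}-1 .
\end{equation*}
This is \eqref{occupation} for $a'\neq a$. The case $a'=a$ follows by continuity in $\theta$.
\end{proof}

\section{Problem Formulation}
Following \cite{dlm21}, we study the joint law of measurements and interevent times. We record it through the held inputs, the increments and the interevent times:
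\begin{equation*}
v_i:=-L\zeta(t_i),\qquad d_i:=\zeta(t_{i+1})-\zeta(t_i),\qquad \tau_i:=t_{i+1}-t_i .
\end{equation*}
Given the past and $v_i=v$, the error $\zeta(t_i+\cdot)-\zeta(t_i)$ is the process $\eta$ of Lemma \ref{lem_ball}, up to the next event. Since $v_{i+1}=v_i-Ld_i$, the sequence $(v_i)$ is a Markov chain on $\ran$.

Control performance is measured in continuous time, on the process
\begin{equation*}
z(t):=\big(v_i,\ \zeta(t)-\zeta(t_i)\big)\in\Z:=\ran\times\real^n,\qquad t\in[t_i,t_{i+1}).
\end{equation*}
If $L$ is invertible, $z(t)$ is a linear change of coordinates of $(\zeta(t),\zeta(t_i))$. In general it determines $\Pi\zeta(t)=-L^+v_i+\Pi(\zeta(t)-\zeta(t_i))$, which is the disagreement vector in a consensus network. A \emph{cost} is any measurable, locally bounded function $\ell:\Z\to[0,\infty)$. Examples are quadratic forms in the state and input, and indicators of unsafe sets. The quantities of interest are
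\begin{equation}\label{averages}
T(u):=\lim_{N\to\infty}\frac{t_N}{N},\qquad J(u):=\lim_{t\to\infty}\frac1t\int_0^t\ell(z(s))ds.
\end{equation}

The benchmark is the same loop with $t_i=ih$. There, $v_{i+1}=(I-hL)v_i-L(W(t_{i+1})-W(t_i))$. This recursion is stable on $\ran$ if and only if $|1-h\mu|<1$ for all eigenvalues $\mu\neq0$ of $L$, that is,
\begin{equation*}
0<h<h^\star:=1/c_1 .
\end{equation*}
Its stationary covariance is then $C(I-hC)^{-1}$. Hence the long-run average cost is $\bar J(h):=\int\ell\,d\bar\nu_h$, where $\bar\nu_h$ is the law of
\begin{equation}\label{periodic_law}
\big(v,\ shv+W(sh)\big),\qquad v\sim\normal_{C(I-hC)^{-1}},\quad s\sim\mathrm{Uniform}[0,1],
\end{equation}
with $v$, $s$ and $W$ independent.

\begin{problem}
For the ETC system \eqref{snh}-\eqref{trig} under Assumption \ref{assum}, determine the stationary law of $(v_i,d_i,\tau_i)$ and the limits \eqref{averages}, and compare $(T(u),J(u))$ with $(h,\bar J(h))$.
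\end{problem}

\section{The Stationary Sampling Behaviour}
Define coefficients $w_j$ and functions $V_k:(0,\infty)\to(0,\infty)$, $k\geq0$, by
\begin{equation}\label{Vk}
\sum_{j\geq0}w_jx^j=\det(I-xC)^{-1/2},\qquad
V_k(u):=\sum_{j\geq0}w_j\frac{u^{n/2-1+j+k}}{\Gamma(n/2+j+k)}.
\end{equation}
Since $0<w_j\leq c_1^j(n/2)_j/j!$, each $V_k$ is analytic. Termwise integration gives
\begin{equation}\label{laplace}
V_{k+1}(u)=\int_0^uV_k(y)dy,\qquad \int_0^\infty e^{-su}V_k(u)du=s^{-k}\det(sI-C)^{-1/2}\quad(s>c_1).
\end{equation}

\begin{theorem}\label{thm_exact}
Let Assumption \ref{assum} hold and fix $\epsilon>0$. Let $g\sim\normal_C$. Let $b$ be independent of $g$, with the Bingham law proportional to $e^{y^\top Cy/2}\omega_u(dy)$. Then:
\begin{enumerate}
\item The law $\pi_u$ of $g+Cb$ is the unique invariant law of $(v_i)$. In stationarity, $(v_0,d_0)$ is distributed as $(g+Cb,\,b)$. Given this pair, $\tau_0$ has the Laplace transform in \eqref{exit} with $v=v_0$.
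\item For every initial state and every measurable reward $R$ with values in $[0,\infty)$, the average $\frac1N\sum_{i<N}R(v_i,d_i,\tau_i)$ converges almost surely to its stationary expectation.
\item For every initial state and every cost, the limits \eqref{averages} exist almost surely, and
\begin{equation}\label{T_formula}
T(u)=\frac{V_1(u)}{V_0(u)},\qquad J(u)=\int\ell\,d\nu_u,\qquad \nu_u(dv,dy):=\frac{\pi_u(dv)\,G_v^u(dy)}{T(u)}.
\end{equation}
The value $T(u)$ equals \eqref{headline}.
\end{enumerate}
\end{theorem}
\begin{proof}
We first prove invariance. Consider the finite measure $e^{v^\top y}\normal_C(dv)\omega_u(dy)$. It factorizes in two ways:
\begin{equation}\label{two_ways}
F_u(a)\normal_C(dv)\cdot\frac{e^{v^\top y}}{F_u(a)}\omega_u(dy)
\;=\;e^{y^\top Cy/2}\omega_u(dy)\cdot\normal(Cy,C)(dv).
\end{equation}
The right-hand side, normalized, is the law of $(g+Cb,b)$. The left-hand side shows that
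\begin{equation}\label{pi_density}
\pi_u(dv)=\frac{F_u(a)\,\normal_C(dv)}{\int F_u(a)\,d\normal_C},
\end{equation}
and that the conditional law of $y$ given $v$ is the exit law \eqref{exit}. So, if $v_0\sim\pi_u$, then $(v_0,d_0)$ is distributed as $(g+Cb,b)$. Consequently, $v_1=v_0-Ld_0$ is distributed as
\begin{equation*}
g+(C-L)b=g+CUb,\qquad U:=I-C^+L .
\end{equation*}
The real matrix $U$ is normal and commutes with $C$. It is the identity on $\ker L$. On an eigenvector of $L$ with eigenvalue $\mu\neq0$, it acts as
\begin{equation*}
1-\mu\frac{\mu+\bar\mu}{|\mu|^2}=-\frac{\mu}{\bar\mu},
\end{equation*}
which has modulus one. Hence $U$ is orthogonal and preserves $y^\top Cy$. Thus $Ub$ has the law of $b$, and $v_1\sim\pi_u$.

Next, we prove ergodicity. From any $v_0$, the increments $(d_0,\dots,d_{k-1})$ have a positive density with respect to $\omega_u^{\otimes k}$. Since $n\geq2$, the convolution $\omega_u*\omega_u$ is equivalent to Lebesgue measure on the ball of radius $2\epsilon$: it is rotation invariant, and its radial part has a positive density on $(0,2\epsilon)$. By induction, the same holds for the $k$-fold convolution and radius $k\epsilon$. Therefore, for $k\geq2$, the law of $v_k$ is equivalent to Lebesgue measure on the ellipsoid $\{v_0-Ly:|y|<k\epsilon\}\subset\ran$. These ellipsoids exhaust $\ran$, and $\pi_u$ is equivalent to Lebesgue measure on $\ran$. So $(v_i)$ is $\pi_u$-irreducible.

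Attach to $v_i$ the error path on $[t_i,t_{i+1}]$. The resulting chain is also irreducible with respect to its invariant law. For both chains, the invariant law is thus unique and the stationary process is ergodic \cite{meyn}. Birkhoff's theorem gives convergence of the averages of $R(v_i,d_i,\tau_i)$, of $\tau_i$, and of $\int_{t_i}^{t_{i+1}}\ell(z(t))dt$, for $\pi_u$-almost every $v_0$. This extends to every $v_0$, because the law of $v_2$ is absolutely continuous with respect to $\pi_u$ and the first two terms are finite.

It remains to evaluate the limits. We have $\int e^{xa}d\normal_C=\det(I-xC)^{-1/2}$, so $\int a^jd\normal_C=j!\,w_j$. Inserting the series of $F_u$ yields
\begin{equation}\label{FV}
\frac{u^{n/2-1}}{\Gamma(n/2)}\int F_u^{(k)}(a)\,d\normal_C=V_k(u).
\end{equation}
By \eqref{pi_density} and Lemma \ref{lem_ball}, the stationary mean of $\tau_0$ is $\int F_u'\,d\normal_C/\int F_u\,d\normal_C=V_1(u)/V_0(u)$. The formula for $J$ follows by bounding $\int_0^t\ell$ between its values at consecutive event times. Finally, the total masses in \eqref{two_ways} give $\int F_u\,d\normal_C=\int e^{y^\top Cy/2}\omega_u(dy)$. Polar coordinates then show that
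\begin{equation*}
V_1(u)=(2\pi)^{-n/2}\int_{|y|\leq\epsilon}e^{y^\top Cy/2}dy .
\end{equation*}
The derivative of this expression in $\epsilon$ is $\epsilon V_0(u)$, which proves \eqref{headline}.
\end{proof}

\textit{Example 1:} For $n=2$ and $L=kI$, the average interevent time is $\frac2k(1-e^{-k\epsilon^2/4})$.

\textit{Example 2:} For two agents joined by an edge of unit weight, $C$ has eigenvalues $1$ and $0$, so $h^\star=1$. Here $V_0(u)=e^{u/2}\bes_0(u/2)$, whose integral is $V_1(u)=ue^{u/2}(\bes_0(u/2)-\bes_1(u/2))$. Thus
\begin{equation}\label{two_agents}
T(u)=u\Big(1-\frac{\bes_1(u/2)}{\bes_0(u/2)}\Big).
\end{equation}

\begin{remark}
Formula \eqref{T_formula} is cheap to evaluate with guarantees. Logarithmic differentiation of \eqref{Vk} gives $2jw_j=\sum_{i=1}^j\tr(C^i)w_{j-i}$. The $j$-th term of $V_k$ is at most $(c_1u)^j/j!$ times the leading one. So, keeping $N\geq2ec_1u$ terms gives relative error at most $2^{1-N}$ in $V_k$. Given the eigenvalues of $L$, this takes $O(nN+N^2)$ arithmetic operations.
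\end{remark}

\section{Comparison with Periodic Sampling}
\subsection{Periodic Sampling as a Mixture of Thresholds}
For $0<h<h^\star$, define
\begin{equation}\label{ph}
p_h(u):=h^{-1}\det(h^{-1}I-C)^{1/2}\,e^{-u/h}\,V_1(u),\qquad u>0 .
\end{equation}
By \eqref{laplace}, this is a probability density.

\begin{theorem}\label{thm_mix}
Let Assumption \ref{assum} hold and $0<h<h^\star$. Then
\begin{equation}\label{mixture}
\bar\nu_h=\int_0^\infty\nu_u\,p_h(u)du,\qquad \frac1h=\int_0^\infty\frac{p_h(u)}{T(u)}du .
\end{equation}
Consequently, for every cost with $\bar J(h)<\infty$ and every price $\beta>0$ per sample, there is a level $u$ such that
\begin{equation}\label{beats}
J(u)+\frac{\beta}{T(u)}<\bar J(h)+\frac{\beta}{h}.
\end{equation}
\end{theorem}
\begin{proof}
Let $q_h(u)=u^{n/2-1}e^{-u/h}/(\Gamma(n/2)h^{n/2})$. This density has moments $(n/2)_jh^j$. Hence $\int F_u'(x)q_h(u)du=he^{hx}$ for $x\geq0$.

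Let $\bar G^h_v$ be the occupation measure of $vt+W(t)$ over $[0,h]$. Direct integration gives
\begin{equation*}
e^{ha}\int e^{\theta^\top y}\bar G_v^h(dy)=\int_0^1h\exp\Big(h\Big[(1-s)a+s\tfrac{|v+\theta|^2}{2}\Big]\Big)ds .
\end{equation*}
Comparing with \eqref{occupation}, and using uniqueness of Laplace transforms, we get for every $v$
\begin{equation*}
e^{ha}\,\bar G^h_v=\int_0^\infty F_u(a)\,G_v^u\;q_h(u)du .
\end{equation*}
The stationary law of $v$ under periodic sampling is $\det(I-hC)^{1/2}e^{ha}\normal_C(dv)$. Therefore
\begin{equation*}
\bar\nu_h(dv,dy)=\frac{\det(I-hC)^{1/2}}{h}\int_0^\infty F_u(a)\normal_C(dv)\,G^u_v(dy)\;q_h(u)du .
\end{equation*}
By \eqref{T_formula} and \eqref{pi_density}, $F_u(a)\normal_C(dv)G_v^u(dy)$ is $\nu_u$ multiplied by $\int F_u'\,d\normal_C$. By \eqref{FV}, this factor times $q_h(u)$ equals $h^{-n/2}e^{-u/h}V_1(u)$. This proves the first identity. The second is \eqref{laplace} with $k=0$ and $s=1/h$.

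By \eqref{mixture}, the right-hand side of \eqref{beats} is the $p_h$-average of the left-hand side. Termwise comparison in \eqref{Vk} gives
\begin{equation}\label{small_u}
T(u)\leq 2u/n ,
\end{equation}
so the left-hand side tends to infinity as $u\to0$. It is therefore not almost everywhere constant. Since $p_h>0$, it lies strictly below its average on a set of levels of positive measure.
\end{proof}

For integrators with invertible gain, normality is also necessary for the mixture representation.
\begin{proposition}\label{prop_converse}
Let $A=0$, $B_w=I$, and let $L=-BK$ be any matrix such that $I-hL$ has spectral radius less than one. Suppose that the periodic steady-state law of $z$ is a mixture of laws of the form $\pi(dv)G^u_v(dy)/\expec_\pi(\tau)$, where $\pi$ is an invariant law of $(v_i)$ at level $u$. Then $L$ is normal.
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

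\subsection{Comparison at Equal Sampling Rates}
The level in \eqref{beats} may depend on the cost. We now single out one level for each $h$. We use Yamazato's theorem \cite{yamazato}: every self-decomposable law on $\real$ is unimodal. Gamma laws are self-decomposable, and this property is preserved under convolution \cite{sato}. So, every finite sum of independent gamma variables is unimodal.

\begin{proposition}\label{prop_mode}
Under Assumption \ref{assum}, the set $\{u>0:T(u)<h^\star\}$ is an interval $(0,u^\star)$ with $u^\star\leq\infty$, and $T$ is a strictly increasing bijection from it onto $(0,h^\star)$. For $0<h<h^\star$, let $u_h$ be the unique level with $T(u_h)=h$. The squared threshold $2u_h$ is the mode of
\begin{equation}\label{quadratic_form}
\sum_{j=1}^n\frac{h}{1-hc_j}\,\xi_j^2+h\,(\xi_{n+1}^2+\xi_{n+2}^2),
\end{equation}
where the $\xi_j$ are independent standard Gaussian variables.
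\end{proposition}
\begin{proof}
By \eqref{laplace}, the Laplace transform of $p_h$ is $(1+hs)^{-1}\prod_j(1+\frac{hs}{1-hc_j})^{-1/2}$. So $p_h$ is the density of one half of \eqref{quadratic_form}, and it is unimodal. Let $m_h$ be a mode; it is positive because $p_h(0+)=0$. From \eqref{ph},
\begin{equation*}
\frac{p_h'(u)}{p_h(u)}=\frac1{T(u)}-\frac1h .
\end{equation*}
Hence $T\leq h$ on $(0,m_h]$ and $T\geq h$ on $[m_h,\infty)$. In particular, $T(m_h)=h$.

Suppose that $u<u'$ and $T(u')<\min(T(u),h^\star)$. Choose $h$ strictly between these two values. Then $T(u)>h$ forces $u>m_h$, so $T(u')\geq h$, a contradiction. Thus $T(u')<h^\star$ implies $T(u)\leq T(u')$ for all $u<u'$. So $\{T<h^\star\}$ is an open interval starting at $0$, on which $T$ is nondecreasing. Being analytic and nonconstant, $T$ is strictly increasing there, and $u_h=m_h$.
\end{proof}

\begin{theorem}\label{thm_rate}
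Let Assumption \ref{assum} hold. Let $\ell(z)=(z^\top Qz)^p$, where $Q$ is a nonzero positive semidefinite form on $\Z$ and $p\geq1$ is an integer. Then $\bar J(h)=\sum_{k\geq0}\ell_kh^k$ on $(0,h^\star)$, with coefficients $\ell_k\geq0$, and
\begin{equation}\label{cost_formula}
J(u)=\sum_{k\geq0}\ell_k\frac{V_{k+1}(u)}{V_1(u)}\qquad\text{for all }u>0 .
\end{equation}
Moreover, $J(u_h)<\bar J(h)$ for every $h\in(0,h^\star)$.
\end{theorem}
\begin{proof}
Let $z$ be as in \eqref{periodic_law} and $\theta=(\theta_1,\theta_2)\in\Z$. Given $s$, the variable $\theta^\top z$ is centred Gaussian. With $\psi=C\theta_1+s\theta_2$, its variance is
\begin{align*}
\sigma^2&=(\theta_1+sh\theta_2)^\top C(I-hC)^{-1}(\theta_1+sh\theta_2)+sh|\theta_2|^2\\
&=\theta_1^\top C\theta_1+hs(1-s)|\theta_2|^2+\sum_{k\geq1}h^k\,\psi^\top C^{k-1}\psi .
\end{align*}
All coefficients of this series in $h$ are nonnegative. The coefficient of $h$ is positive when $\theta\neq0$ and $0<s<1$, since $C$ is injective on $\ran$.

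Now take $\theta\sim\normal_Q$ independently. Computing $\expec((\theta^\top z)^{2p})$ by conditioning first on $z$, and then instead on $(s,\theta)$, gives $\bar J(h)=\expec(\sigma^{2p})$. Hence $\ell_k\geq0$ for all $k$, and $\ell_p>0$.

By Theorem \ref{thm_mix} and \eqref{laplace}, for all $h\in(0,h^\star)$,
\begin{equation*}
\int_0^\infty e^{-u/h}V_1(u)J(u)du=\sum_k\ell_kh^k\int_0^\infty e^{-u/h}V_1(u)du=\int_0^\infty e^{-u/h}\sum_k\ell_kV_{k+1}(u)du .
\end{equation*}
Thus \eqref{cost_formula} holds for almost every $u$. Its right-hand side is continuous, because $V_{k+1}(u)\leq u^kV_1(u)/k!$ and $\ell_k$ grows at most geometrically. On the other hand,
\begin{equation*}
\Gamma(n/2)\,u^{1-n/2}V_1(u)J(u)=\iint\ell(v,y)F_u(a)\,G_v^u(dy)\,\normal_C(dv)
\end{equation*}
is nondecreasing in $u$, since $F_u$ and $G_v^u$ are. A monotone function on $(0,\infty)$ that agrees almost everywhere with a continuous one agrees with it everywhere. This proves \eqref{cost_formula}.

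By Proposition \ref{prop_mode}, $V_1'/V_1=1/T>1/h$ on $(0,u_h)$. Hence $V_1(u_h-y)<e^{-y/h}V_1(u_h)$ for $0<y<u_h$. For $k\geq1$, it follows that
\begin{equation*}
V_{k+1}(u_h)=\int_0^{u_h}\frac{y^{k-1}}{(k-1)!}V_1(u_h-y)dy<h^kV_1(u_h).
\end{equation*}
Inserting this in \eqref{cost_formula} and using $\ell_p>0$ completes the proof.
\end{proof}

In words, the event-triggered cost is obtained from the periodic one by replacing each power $h^k$ with $r_k:=V_{k+1}(u)/V_1(u)$.

\textit{Example 3:} Let $L$ be the Laplacian of a connected undirected graph. Taking $\theta_2\in\ran$ and $\theta_1=-L^+\theta_2$ above gives $\psi=(s-\frac12)\theta_2$. So, the steady-state covariance of the disagreement $\Pi\zeta$ is
\begin{equation*}
\tfrac12L^++\tfrac14r_1\Pi+\tfrac1{12}\sum_{k\geq2}r_k\,(L/2)^{k-1}.
\end{equation*}
The first term is the covariance under continuous feedback. As $u\to0$, we have $r_1/T\to n/(n+2)$. Thus, the ratio known for impulsive control reappears as the high-rate limit of the ratio of excess covariances.

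\section{Limits on the Average Interevent Time}
\subsection{Large Thresholds}
Theorem \ref{thm_rate} covers all rates at which periodic sampling is stable. We now determine how far beyond them Lebesgue sampling can go. Let $\Theta_n$ be the supremum over $u>0$ of $V_1(u)/V_0(u)$ for $C=\mathrm{diag}(1,0,\dots,0)\in\real^{n\times n}$.

\begin{theorem}\label{thm_limit}
Let Assumption \ref{assum} hold.
\begin{enumerate}
\item As $u\to\infty$, $T(u)\to h^\star$, and the stationary interevent time tends to $h^\star$ in probability.
\item If $c_1=c_2$, then $T$ is strictly increasing and $T<h^\star$ everywhere. If $c_1>c_2$, then $T(u)>h^\star$ for all large $u$; hence $T$ is not monotone and is maximized at a finite threshold.
\item $T(u)\leq\Theta_nh^\star$ for all $u$, and equality is attained if $L$ has rank one. The sequence $\Theta_n$ is nonincreasing and tends to $1$, and
\begin{equation*}
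\Theta_2=\max_{x>0}\,2x\Big(1-\frac{\bes_1(x)}{\bes_0(x)}\Big)\approx1.218 .
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Replacing $(C,u)$ by $(C/c_1,c_1u)$ multiplies $V_1/V_0$ by $c_1$. So, in the claims about $T$, we may take $c_1=h^\star=1$. With $w_{-1}:=0$,
\begin{equation}\label{weighted}
T(u)=\frac{\sum_{j\geq0}w_{j-1}\,u^j/(n/2)_j}{\sum_{j\geq0}w_j\,u^j/(n/2)_j}.
\end{equation}
Let $m$ be the multiplicity of $c_1$. Then $\sum_jw_jx^j=(1-x)^{-m/2}H(x)$. The function $H$ has nonnegative Taylor coefficients, $H(0)=1$, and its radius of convergence exceeds one. For such $H$ and $\alpha\notin\{0,-1,-2,\dots\}$, the $j$-th coefficient of $(1-x)^{-\alpha}H(x)$ is asymptotic to $H(1)j^{\alpha-1}/\Gamma(\alpha)$ \cite[Ch.~VI]{flajolet}.

For item 1, this gives $w_{j-1}/w_j\to1$. Formula \eqref{weighted} is a weighted average of these ratios, and the weight of any fixed $j$ vanishes as $u\to\infty$. So $T\to h^\star$. Moreover, $b/\epsilon$ has density proportional to $e^{uy^\top Cy}$ on the unit sphere, and thus concentrates near the top eigenspace of $C$. Therefore $|v_0|/\epsilon\to c_1$ in probability. Since $W/\epsilon\to0$ uniformly on bounded intervals, $\tau_0\to1/c_1$ in probability.

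For item 2, the sign of $1-T(u)$ is that of $\sum_j(w_j-w_{j-1})u^j/(n/2)_j$. The numbers $w_j-w_{j-1}$ are the coefficients of $(1-x)^{1-m/2}H(x)$. If $m\geq2$, they are nonnegative and the first is $1$. Then $T<1$, and Proposition \ref{prop_mode} gives monotonicity. If $m=1$, they are eventually negative, because $\Gamma(-1/2)<0$. Then $T(u)>1$ for large $u$. The remaining claim follows from item 1 and \eqref{small_u}.

For item 3, let $V_k^\circ$ correspond to $\mathrm{diag}(1,0,\dots,0)$. By item 2, $\Theta_n$ is attained and exceeds $1$. Integrating $V_1^\circ\leq\Theta_nV_0^\circ$ repeatedly gives $V^\circ_{i+1}\leq\Theta_nV^\circ_i$ for all $i$. Write $\prod_{j\geq2}(1-c_jx)^{-1/2}=\sum_i\alpha_ix^i$, with $\alpha_i\geq0$. By \eqref{Vk}, $V_k=\sum_i\alpha_iV^\circ_{k+i}$, so $V_1\leq\Theta_nV_0$. Passing from $n$ to $n+1$ convolves each $V_k^\circ$ with $(\pi u)^{-1/2}$, whence $\Theta_{n+1}\leq\Theta_n$. The expression for $\Theta_2$ is \eqref{two_agents}.

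It remains to show that $\Theta_n\to1$. In the rank-one case, $w_j=(1/2)_j/j!$. So, by \eqref{weighted}, $T=\expec\big(Y/(Y-\frac12)\big)$, where $\pr(Y=j)$ is proportional to $w_ju^j/(n/2)_j$. For every integer $k\geq1$, this gives
\begin{equation*}
T\leq1+\pr(Y\leq k)+\frac1{2k+1}.
\end{equation*}
By \eqref{small_u}, only $u\geq n/2$ matters. The probability $\pr(Y\leq k)$ decreases in $u$. At $u=n/2$ it tends to zero as $n\to\infty$, because $(n/2)^j/(n/2)_j\to1$ for each $j$ and $\sum_jw_j=\infty$. Letting $k\to\infty$ finishes the proof.
\end{proof}

\begin{remark}
Noise-free analysis can give a very different answer. In Example 2 without noise, let $\zeta(0)\in\ran$ have norm $\vartheta\epsilon$, with $0<\vartheta<1$. The interevent times alternate between $1/(2\vartheta)$ and $1/(2-2\vartheta)$; these are the two-cycles of normalized gradient descent \cite{arora}. Their average can be any number in $[1,\infty)$. With isotropic noise of any positive intensity, the long-run average is at most $\Theta_2$.
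\end{remark}

\subsection{Large Networks}
\begin{corollary}\label{cor_network}
Consider systems satisfying Assumption \ref{assum}, with $n\to\infty$. Suppose that $c_1\to\bar c\in(0,\infty)$, that the empirical distribution of $c_1,\dots,c_n$ converges weakly to $\lambda$, and that $\epsilon^2/n\to\rho\in(0,\infty)$. Define
\begin{equation*}
\Phi(h):=\int\frac{h}{1-hc}\,\lambda(dc)\quad(0<h<1/\bar c),\qquad \rho_c:=\lim_{h\uparrow1/\bar c}\Phi(h).
\end{equation*}
The average interevent time tends to $\Phi^{-1}(\rho)$ if $\rho<\rho_c$, and to $1/\bar c$ if $\rho\geq\rho_c$.
\end{corollary}
\begin{proof}
Fix $h<1/\bar c$. After division by $n$, the variable \eqref{quadratic_form} has mean tending to $\Phi(h)$ and variance $O(1/n)$. Its mode $2u_h/n$ also tends to $\Phi(h)$. Indeed, otherwise unimodality would give a short interval centred at $\Phi(h)$ no more probability than an adjacent interval of the same length. By Proposition \ref{prop_mode}, eventually $T>h$ if $\Phi(h)<\rho$, and $T<h$ if $\Phi(h)>\rho$. Theorem \ref{thm_limit} adds $\limsup T\leq1/\bar c$. Since $\Phi$ is continuous and strictly increasing from $0$, the claim follows.
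\end{proof}
For consensus on growing $D$-dimensional torus grids, $\lambda$ is the law of $\sum_{i=1}^D(1-\cos\varphi_i)$ with independent uniform angles. Then $\rho_c<\infty$ exactly when $D\geq3$. In that case, raising the threshold beyond a finite critical value of $\epsilon^2/n$ asymptotically saves no further samples. The mechanism is that of the phase transition in the spherical model \cite{berlin}.

\subsection{Periodic Checking and Perturbed Plants}
Finally, we return to the PETC systems of \cite{dlm21}, with the Euclidean norm in the trigger. The condition $|\zeta(t)-\zeta(t_i)|>\epsilon$ is checked at $t_i+\delta,t_i+2\delta,\dots$, and an event is forced at $t_i+k_{\max}\delta$.

\begin{proposition}\label{prop_petc}
Let $n\geq2$, let $L$ be normal with all eigenvalues in the open right half-plane, and fix $\epsilon>0$ and a positive semidefinite quadratic cost in $(\zeta(t),\zeta(t_i))$. Consider PETC systems \eqref{snh} with
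\begin{equation*}
(A,BK,B_w)\to(0,-L,I),\qquad\delta\to0,\qquad k_{\max}\delta\to\infty .
\end{equation*}
Sufficiently close to this limit, the long-run average interevent time and cost exist almost surely and do not depend on the initial state. They converge to $T(u)$ and $J(u)$.
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}
The cost of a stable periodic loop is continuous in its matrices and period. Hence, if $T(u)<h^\star$ and the cost is nonzero, all PETC systems sufficiently close to the limit strictly outperform periodic sampling of the same plant, with the same gain and average rate.

\section{Conclusion and Future Work}
For noisy integrators with normal gain and a Euclidean Lebesgue trigger, we have found the long-run sampling behaviour in closed form, in every dimension $n\geq2$ and at every threshold. The periodic steady state is a mixture of the event-triggered ones. This gives a comparison for arbitrary costs when samples are priced, and for quadratic costs at equal rates. It also turns out that, in this class, the average interevent time can exceed the stability limit of periodic sampling only by a small factor, which tends to one in large networks. Open questions include: a) whether the comparison with periodic sampling survives for all non-normal gains, although the mixture representation does not, b) asynchronous triggers, and c) the use of the exact solution as a reference law for abstractions of general plants.

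\section*{Appendix}
\begin{proof}[\textbf{Proof of Proposition \ref{prop_converse}}]
Here $L$ is invertible, so we may use $x_i=\zeta(t_i)$ in place of $v_i$. Let $\varphi(x,y)$ be smooth, with compact support in $\{y\neq0\}$, and set $\mathcal{L}\varphi=-(Lx)^\top\nabla_y\varphi+\frac12\Delta_y\varphi$. For either sampling scheme, Dynkin's formula shows that the steady-state mean of $\mathcal{L}\varphi$ is $\expec(\varphi(x_0,d_0))/\expec(\tau_0)$. Hence the stationary law of $(x_0,d_0)$ under periodic sampling is a mixture of stationary laws of $(x_0,d_0)$ under Lebesgue sampling.

Under each of the latter, $|d_0|$ is constant and $x_1=x_0+d_0$ has the law of $x_0$. So $(x_0,|d_0|)$ and $(x_1,|d_0|)$ have the same law. This property passes to the mixture.

Under periodic sampling, $x_1=Mx_0+W(h)$ with $M=I-hL$, and $x_0\sim\normal_P$ with $P=MPM^\top+hI$. The conditional laws of $|d_0|$ given $x_0=x$ and given $x_1=x$ are weakly continuous in $x$. They agree almost everywhere, hence at $x=0$. Given $x_0=0$, $d_0$ has law $\normal_{hI}$. Given $x_1=0$, $d_0=-x_0$ has law $\normal_\Sigma$, with $\Sigma^{-1}=P^{-1}+M^\top M/h$. The law of the norm determines $\expec(e^{-s|d_0|^2/2})=\det(I+s\Sigma)^{-1/2}$, and thus the eigenvalues of $\Sigma$. Therefore $\Sigma=hI$, which means $P=h(I-M^\top M)^{-1}$. But then
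\begin{equation*}
P=hI+hM(I-M^\top M)^{-1}M^\top=h(I-MM^\top)^{-1}.
\end{equation*}
So $M^\top M=MM^\top$, and $L$ is normal.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop_petc}}]
Below, $\kappa,\kappa_1,\kappa_2,\dots$ are positive constants that are uniform in $x$ and in all parameters close enough to the limit. The value of $\kappa$ may change between occurrences. After a measurement $x$, the error solves
\begin{equation*}
d\eta=(A\eta+(A+BK)x)dt+B_wdW,\qquad\eta(0)=0 .
\end{equation*}

We begin with estimates on one interevent interval. Choose $\bar t$ such that the density of $\normal_{\bar tI}$, times the volume of the ball of radius $\epsilon$, is at most $1/4$ everywhere. Over $\lceil\bar t/\delta\rceil$ checking periods, the conditional covariance of $\eta$ is close to $\bar tI$. So, whatever the past, such a block passes without an event with probability at most $1/2$. Thus $\tau$ has uniformly exponential tails.

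By Gronwall's inequality, $\sup_{[0,t]}|\eta|\leq\kappa(t|x|+\sup_{[0,t]}|W|)$ for $t\leq1$. Hence, with probability at least $1/2$, $\tau$ exceeds a fixed small multiple of $1/(1+|x|)$. Also, $|\eta|\leq\epsilon$ at each checking instant before $\tau$. So, during the following checking period, the conditional fourth moment of $\eta$ is at most $\kappa(1+|x|^4)$. Altogether,
\begin{equation}\label{interval_bounds}
\frac{\kappa_1}{1+|x|}\leq\expec_x(\tau)\leq\kappa_2,\qquad\expec_x\int_0^\tau|\eta(t)|^4dt\leq\kappa(1+|x|^4).
\end{equation}

Next, we derive a uniform drift bound. Write $\zeta_k=\zeta(k\delta)$ and $\Psi=\int_0^\delta e^{As}ds\,BK$. On $\{k\delta<\tau\}$, we have $\zeta_{k+1}=y_k+\xi_k$, where
\begin{equation*}
y_k=(e^{A\delta}+\Psi)\zeta_k-\Psi\eta(k\delta),
\end{equation*}
and $\xi_k$ is centred Gaussian, independent of the past, with covariance at most $\kappa\delta I$. Since $e^{A\delta}+\Psi=I+\delta(A+BK)+O(\delta^2)$ and $L+L^\top$ is positive definite, $|y_k|\leq(1-2\kappa_3\delta)|\zeta_k|+\kappa\delta$. By convexity, $|y_k|^4\leq(1-2\kappa_3\delta)|\zeta_k|^4+\kappa\delta$. The conditional mean of $|\zeta_{k+1}|^4$ is therefore at most
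\begin{equation*}
|y_k|^4+\kappa\delta|y_k|^2+\kappa\delta^2\leq(1-\kappa_3\delta)|\zeta_k|^4+\kappa_4\delta .
\end{equation*}
Sum up to the bounded stopping time $\tau/\delta$, using $|\zeta_k|\geq|x|-\epsilon$ and \eqref{interval_bounds}:
\begin{equation}\label{drift}
\expec_x(|\zeta(\tau)|^4)-|x|^4\leq\expec_x(\tau)\big(\kappa_4-\kappa_3(|x|-\epsilon)_+^4\big)\leq\kappa_5-\kappa_6|x|^3 .
\end{equation}

The vector $(\eta(\delta),\dots,\eta(k_{\max}\delta))$ is a nondegenerate Gaussian, with fixed covariance and mean linear in $x$. So the chain of measurements is Feller. Because of the forced event, its transition laws are equivalent to Lebesgue measure. By \eqref{drift}, the Ces\`aro averages of its laws are tight. Any of their limits is an invariant law $\tilde\pi$ with $\int|x|^3d\tilde\pi\leq\kappa_5/\kappa_6$. As in Theorem \ref{thm_exact}, $\tilde\pi$ is unique. From every initial state, the two long-run averages are
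\begin{equation}\label{ratios}
\int\expec_x(\tau)\,d\tilde\pi\qquad\text{and}\qquad\frac{\int f\,d\tilde\pi}{\int\expec_x(\tau)\,d\tilde\pi},\qquad\text{where }f(x):=\expec_x\int_0^\tau\ell\,dt .
\end{equation}
By \eqref{interval_bounds}, $f(x)\leq\kappa(1+|x|^2)$.

Finally, take a sequence of parameters tending to the limit, and measurements $x_j\to x$. Drive all systems by the same $W$. The errors converge locally uniformly to $-Lxt+W(t)$. Almost surely, this path leaves the closed ball immediately after first reaching its boundary. So the interevent times and the next measurements converge almost surely to those of \eqref{trig}. The exponential tails and \eqref{interval_bounds} give uniform integrability, so $\expec_{x_j}(\tau)$ and $f(x_j)$ converge as well.

Since $x_j\to x$ was arbitrary, these two functions converge locally uniformly to continuous limits. So does the transition operator applied to any bounded continuous function. The laws $\tilde\pi$ are tight, and each of their weak limits is therefore invariant for the limiting chain. By Theorem \ref{thm_exact}, that chain has only one invariant law. The uniform bound on third moments now allows passage to the limit in \eqref{ratios}, which gives $T(u)$ and $J(u)$.
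\end{proof}

\end{document}
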